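\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\given}{\,|\,}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Efficient Influence Functions for Interpolated Stochastic Interventions from a Single Linear Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{deaguas}, which identifies the efficient influence functions of the mean outcomes under two families of cost-aware stochastic interventions. Both policies solve a linear conditional moment equation with the same scalar slope. One Newton step for that equation yields a score whose bias can be written down exactly. This single identity gives both influence functions and both robustness statements, without differentiating either policy. It holds for every finite cost matrix and needs no overlap for the source family. It also gives the expansion of the one-step estimators. The original claim of asymptotic linearity under a misspecified outcome regression turns out to be false, and we replace it by a necessary and sufficient condition.
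\end{abstract}

\section{Introduction}

When a stochastic intervention is built from the propensity score, the policy under evaluation is itself unknown. Efficient estimation must then account for two sources of error: learning how the outcome responds to treatment, and learning which treatments the policy would assign.

\emph{Incremental propensity score interventions} (IPI) are the leading example. \citet{kennedy2019} obtained their \emph{efficient influence function} (EIF) from general lemmas that split it into a part for a known policy and a correction for estimating the policy. \emph{Exponential tilts} carry the construction beyond binary exposures \citep{diaz2020,schindl2024}. Recent work treats multivariate tilts, including their robustness to the outcome model \citep{huang2026}, and divergence projections for vectors of treatments \citep{agniel2026}.

\citet{deaguas} introduced two further families, the \emph{tilted source} and \emph{tilted target} marginals of a cost-penalized information projection. The main theorem of that paper, its Remark 3, gives the EIFs of the two mean outcomes. Its appendix A5 adds statements on the robustness and asymptotic linearity of the resulting one-step estimators.

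\subsection{Motivation and Contribution}

The original argument perturbs the law by a point mass, expands a quotient rule, and regroups the terms, once for each family. Two more calculations establish robustness, and a bound on the remainder is then asserted. One could instead start from the general lemmas of \citet{kennedy2019}. That route requires their proofs, the derivative of each policy, and a separate analysis of the remainder.

We replace these steps by one calculation, valid for both families, which consists of taking two conditional expectations (Remark~\ref{rem:error}). Evaluated at the true propensity score, it gives robustness. Evaluated along a submodel, it gives the main theorem (Remark~\ref{rem:eif}), with no exchange of derivative and integral to justify. Evaluated at estimated nuisance functions, it gives the expansion of the estimators (Remark~\ref{rem:linear}). The complete proof of the main theorem is in appendices A1 and A2 and uses no result from the papers above.

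Several ingredients are borrowed. Reading an EIF off an expansion with a second-order remainder is a standard device \citep{kennedy2020,kennedy2022}. Our score is the augmented inverse probability weighted score of \citet{robins1994} plus a policy correction, as in \citet{kennedy2019}, and the Newton step is the familiar linearization of a ratio. The source family is an exponential tilt, so its EIF has the form found by \citet{diaz2020} and \citet{schindl2024}. The latter authors also write the tilted conditional mean as a ratio of two regressions. What we add is the observation that the target family obeys the same linear equation as the source family, together with the exact identity that follows.

\section{Preliminaries}

\subsection{Data and Notation}

We observe i.i.d.\ copies of $O=(W,A,Y)\sim P$, with covariates $W$, an exposure $A$ in a finite set $\mathcal{A}$, and an integrable outcome $Y$. Dependence on $W$ is suppressed, so that
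\[
\pi(a)=P(A=a\given W),\qquad Q(a)=\E[Y\given W,A=a]
\]
are vectors indexed by $\mathcal{A}$. Where $\pi(a)=0$, give $Q(a)$ any finite value. Products of vectors are coordinatewise, $\ip{\cdot}{\cdot}$ and $|\cdot|$ are the Euclidean inner product and norm, and $\|f\|^2=\E|f|^2$. The symbol $\lesssim$ hides a nonrandom constant.

\subsection{Efficient Influence Functions}

We use the usual paths for the nonparametric model, $dP_\epsilon=(1+\epsilon s)\,dP$ with $s$ bounded and $\E s=0$ \citep[Section 25.3]{vdv}. They include point-mass contamination at any atom of $P$. A function $D\in L^2(P)$ is the \emph{uncentered EIF} of a functional $\Psi$ at $P$ if $\E D=\Psi[P]$ and, along every such path,
\begin{equation}\label{eq:def}
\Psi[P_\epsilon]=\Psi[P]+\epsilon\,\E[Ds]+o(\epsilon).
\end{equation}
These scores are dense among the mean-zero elements of $L^2(P)$, so at most one $D$ has this property.

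\section{Cost-Penalized I-Projection}

Fix a known target distribution $\nu$ on $\mathcal{A}$, which may depend on $W$, a cost $c:\mathcal{A}^2\to[0,\infty)$, and a tilt $\delta\in\mathbb{R}$. Put
\[
h(a')=\sum_{a}\nu(a)e^{-\delta c(a',a)},\qquad H=\ip{\pi}{h},\qquad
\gamma^\star(a',a)=\frac{\pi(a')\,\nu(a)\,e^{-\delta c(a',a)}}{H}.
\]
Whatever $\pi$ is, $h$ and $H$ lie between $e^{-|\delta|\max c}$ and $e^{|\delta|\max c}$. Every distribution $\gamma$ on $\mathcal{A}^2$ satisfies the Gibbs variational identity
\[
\mathbb{D}_{\mathrm{KL}}(\gamma\given\pi\otimes\nu)+\delta\,\E_\gamma c=\mathbb{D}_{\mathrm{KL}}(\gamma\given\gamma^\star)-\log H.
\]
Hence $\gamma^\star$ is the unique minimizer of the left side. This is the projection defined by \citet{deaguas}.

\subsection{Tilted Marginal Distributions}

The source policy $\pi^\star$ and the target policy $\nu^\star$ are the first and second marginals of $\gamma^\star$. Let $g$ stand for either one, and attach to it the matrix
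\[
k(a',a)=\begin{cases}
h(a')\,\I(a=a') & \text{if } g=\pi^\star,\\
\nu(a)\,e^{-\delta c(a',a)} & \text{if } g=\nu^\star.
\end{cases}
\]
In both cases $k$ is known and nonnegative, its row sums are $h$, and the definition of the marginal reads
\begin{equation}\label{eq:moment}
\E[k(A,\cdot)\given W]=Hg,\qquad \E[h(A)\given W]=H.
\end{equation}
Thus $g$ is the root of the linear equation $\E[k(A,\cdot)-h(A)g\given W]=0$, whose slope is $-H$.

\section{Identification}

Under consistency, ignorability given $W$, and positivity, the mean outcome under $g$ is
\begin{equation}\label{eq:psi}
\mu=\Psi[P]:=\E\ip{g}{Q}.
\end{equation}
Here \emph{positivity} means that $g=\pi r$ for an almost surely finite weight $r$. For the source policy this always holds, and we take $r=\omega:=h/H$. For the target policy it is an assumption, and we take $r=\nu^\star/\pi$ with $0/0=0$.

\citet{deaguas} allows a subvector $Z$ of $W$ such that $\E[Y\given W,A]=\E[Y\given Z,A]$ at the true law. In that case $Q(a)$ may be read as $Q(Z,a)$ in the EIFs below. Away from the true law, we define the functional by \eqref{eq:psi}, with the regression on $W$, as does the derivation in that paper. Our appendix A5 shows that this convention is needed for the stated formulas to hold, and gives the EIF under the other convention.

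\section{Semiparametric Efficient Estimation}

Take one Newton step for the linear equation, using the single observation $A$, and put the updated policy into the usual augmented score:
\begin{equation}\label{eq:score}
G=g+\frac{k(A,\cdot)-h(A)g}{H},\qquad
D=D(O;\pi,Q)=r(A)\{Y-Q(A)\}+\ip{G}{Q}.
\end{equation}
A tilde or a hat on $H,g,r,G,D$ means that the quantity is computed from the working pair $(\widetilde\pi,\widetilde Q)$ or $(\widehat\pi,\widehat Q)$. Working propensity scores are always probability vectors.

\begin{remark}[Exact bias]\label{rem:error}
Let $\pi$ and $\widetilde\pi$ satisfy positivity, and let $\widetilde Q$ be any real measurable function. Then, for either policy, $\E[\widetilde D\given W]=\ip{g}{Q}+R(\widetilde\pi,\widetilde Q)$, where
\begin{equation}\label{eq:error}
R(\widetilde\pi,\widetilde Q)=\ip{\pi(\widetilde r-r)}{Q-\widetilde Q}+\bigl(1-H/\widetilde H\bigr)\ip{\widetilde g-g}{\widetilde Q}.
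\end{equation}
In particular, $\E\,D(O;\pi,\widetilde Q)=\mu$ for every $\widetilde Q$ for which the score is integrable.
\end{remark}

Appendix A1 contains the proof. The last assertion is the robustness statement (A5a) of \citet{deaguas}. Each term of \eqref{eq:error} is a product of two errors, and the main theorem follows from this fact.

\begin{remark}[Main theorem]\label{rem:eif}
Let:
\begin{enumerate}
\item positivity hold at $P$, which is no restriction for the source policy,
\item $\E[r(A)|Y|]$ and $\E D^2$ be finite.
\end{enumerate}
Then, for either policy, $D$ is the uncentered EIF of $\Psi$ at $P$.

For treatment-specific costs $c(a',a)=c(a)\,\I(a'\neq a)$, put $\xi(a)=\nu(a)(1-e^{-\delta c(a)})$, $\zeta=\sum_a\nu(a)e^{-\delta c(a)}$ and $\varrho=\xi/(\zeta+\xi)$. The source and target EIFs are then
\begin{align}
D^S&=\frac{\pi^\star(A)}{\pi(A)}\bigl[Y-\ip{\pi^\star}{Q}\bigr]+\ip{\pi^\star}{Q},\label{eq:DS}\\
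D^T&=\frac{\nu^\star(A)}{\pi(A)}\bigl[Y-Q(A)\bigr]
+\Bigl[2-\frac{\pi^\star(A)}{\pi(A)}\Bigr]\ip{\nu^\star}{Q}
+\frac{\pi^\star(A)}{\pi(A)}\varrho(A)Q(A)-\ip{\pi^\star}{\varrho Q}.\label{eq:DT}
\end{align}
\end{remark}

Appendix A2 contains the proof. Equations \eqref{eq:DS} and \eqref{eq:DT} are the two formulas in Remark 3 of \citet{deaguas}. Condition 2 follows from either set of regularity conditions used there: a bounded outcome regression with a score of finite variance, or $\E Y^2<\infty$ with bounded weights. We need neither bounded outcomes nor discrete covariates.

\subsection{Inference}

Split the sample into a fixed number of folds of comparable size. The cross-fitted one-step estimator is $\widehat\mu=n^{-1}\sum_i D(O_i;\widehat\pi,\widehat Q)$, where the pair used at $O_i$ is trained outside the fold of $O_i$ \citep{dml}. Expectations of fitted quantities hold the training data fixed.

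\begin{remark}[Asymptotic linearity]\label{rem:linear}
Let, for every fold:
\begin{enumerate}
\item $\E Y^2$ be finite and $r$ be bounded,
\item $\|\widehat Q-\bar Q\|=o_P(1)$ for a fixed $\bar Q$ with $\|\bar Q\|<\infty$,
\item $\|\widehat\pi-\pi\|=o_P(n^{-1/4})$ and $\|\widehat\pi-\pi\|\,\|\widehat Q-\bar Q\|=o_P(n^{-1/2})$,
\item $\widehat r$ be bounded by a constant, which is automatic for the source policy.
\end{enumerate}
Write $\bar D=D(\,\cdot\,;\pi,\bar Q)$, and let $B_n$ be the average of $\E R(\widehat\pi,\bar Q)$ over folds, weighted by their sizes. Then
\begin{equation}\label{eq:expansion}
\widehat\mu-\mu=\frac1n\sum_{i=1}^n\{\bar D(O_i)-\mu\}+B_n+o_P(n^{-1/2}).
\end{equation}
Hence $\widehat\mu$ is asymptotically linear with influence function $\bar D-\mu$ if and only if $B_n=o_P(n^{-1/2})$. This holds for any $\bar Q$ if $\widehat\pi=\pi$. It also holds if $\bar Q=Q$ and $Q$ is bounded, and $\widehat\mu$ is then efficient.
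\end{remark}

Appendix A3 contains the proof.

Statement (A5b) of \citet{deaguas} asserts \eqref{eq:expansion} without $B_n$ and without condition 4, and allows $\bar Q\neq Q$. We do not prove it in that form, because it is false. The remainder bound asserted there involves $\widehat Q-\bar Q$, whereas the exact remainder \eqref{eq:error} involves $\widehat Q-Q$. With a misspecified regression, the error in $\widehat\pi$ therefore enters at first order. Appendix A4 gives a counterexample for both policies. It also shows that, even when $\bar Q=Q$, neither condition 4 nor the bound on $Q$ can simply be deleted.

\section{Conclusions}

The two tilted marginals differ only in the matrix $k$ that enters \eqref{eq:moment}. Since that equation is linear in the policy, the error of a Newton step is exactly the product of the relative error in the slope and the error in the starting point. This accounts for the EIFs and for their robustness. It also marks the limit of that robustness: a wrong outcome model leaves the estimators consistent, but can cost them the root-$n$ rate.

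\begin{thebibliography}{99}

\bibitem[Agniel et~al.(2026)]{agniel2026}
Agniel, D.; Rubinstein, M.; Han, L.; Yu, A.; Finnerty, M.~T.; Horvitz-Lennon, M.~V.; and Normand, S.-L.~T. 2026. Vector incremental treatment effects. arXiv:2611.00417.

\bibitem[Chernozhukov et~al.(2018)]{dml}
Chernozhukov, V.; Chetverikov, D.; Demirer, M.; Duflo, E.; Hansen, C.; Newey, W.; and Robins, J. 2018. Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21(1): C1--C68.

\bibitem[de~Aguas(2025)]{deaguas}
de Aguas, J. 2025. Interpolated stochastic interventions based on propensity scores, target policies and treatment-specific costs. arXiv:2511.11353.

\bibitem[D\'iaz and Hejazi(2020)]{diaz2020}
D\'iaz, I.; and Hejazi, N.~S. 2020. Causal mediation analysis for stochastic interventions. \emph{Journal of the Royal Statistical Society, Series B}, 82(3): 661--683.

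\bibitem[Huang et~al.(2026)]{huang2026}
Huang, Z.; Dong, K.; Lin, T.; and Antonelli, J. 2026. Multivariate incremental effects for continuous treatments: Studying the health effects of environmental mixtures. arXiv:2604.23534.

\bibitem[Kennedy(2019)]{kennedy2019}
Kennedy, E.~H. 2019. Nonparametric causal effects based on incremental propensity score interventions. \emph{Journal of the American Statistical Association}, 114(526): 645--656.

\bibitem[Kennedy(2020)]{kennedy2020}
Kennedy, E.~H. 2020. Efficient nonparametric causal inference with missing exposure information. \emph{The International Journal of Biostatistics}, 16(1). arXiv:1802.08952.

\bibitem[Kennedy(2022)]{kennedy2022}
Kennedy, E.~H. 2022. Semiparametric doubly robust targeted double machine learning: A review. arXiv:2203.06469.

\bibitem[Robins et~al.(1994)]{robins1994}
Robins, J.~M.; Rotnitzky, A.; and Zhao, L.~P. 1994. Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89(427): 846--866.

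\bibitem[Schindl et~al.(2024)]{schindl2024}
Schindl, K.; Shen, S.; and Kennedy, E.~H. 2024. Incremental effects for continuous exposures. arXiv:2409.11967.

\bibitem[van~der Vaart(1998)]{vdv}
van der Vaart, A.~W. 1998. \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\section{Technical Appendix}

\subsection{A1 -- Remark 1: Exact bias and robustness}

By \eqref{eq:moment},
\[
\E[\widetilde G\given W]=\widetilde g+(H/\widetilde H)(g-\widetilde g)=g+(1-H/\widetilde H)(\widetilde g-g).
\]
Also, $\E[\widetilde r(A)\{Y-\widetilde Q(A)\}\given W]=\ip{\pi\widetilde r}{Q-\widetilde Q}$. Therefore
\[
\E[\widetilde D\given W]-\ip{g}{Q}=\ip{\pi\widetilde r-g}{Q-\widetilde Q}+(1-H/\widetilde H)\ip{\widetilde g-g}{\widetilde Q},
\]
which is \eqref{eq:error} because $g=\pi r$. Both terms vanish when $\widetilde\pi=\pi$. \qed

\subsection{A2 -- Remark 2: Efficient influence functions}

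\paragraph{The score is the EIF.}
Remark~\ref{rem:error} gives $\E D=\Psi[P]$. Fix a path, and mark its quantities with a subscript $\epsilon$. Given $V=W$ or $V=(W,A)$, the conditional law under $P_\epsilon$ has density
\[
\frac{1+\epsilon s}{1+\epsilon\,\E[s\given V]}=1+O(\epsilon)
\]
relative to the conditional law under $P$, uniformly in the observation. By \eqref{eq:moment}, $\pi$, $H$ and $Hg$ are conditional means of nonnegative variables, so each changes by a factor $1+O(\epsilon)$. The same is then true of the ratios $g$ and $r$, and positivity is preserved. Moreover, with $M(a)=\E[\,|Y|\given W,A=a]$, we have $|Q(a)|\le M(a)$ and $|Q_\epsilon(a)-Q(a)|\lesssim|\epsilon|M(a)$ wherever $\pi(a)>0$.

Now apply Remark~\ref{rem:error} with $P_\epsilon$ as the true law and $(\pi,Q)$ as the working pair. Treatments with $\pi(a)=0$ contribute nothing, and the remainder satisfies
\[
\bigl|\ip{\pi_\epsilon(r-r_\epsilon)}{Q_\epsilon-Q}+(1-H_\epsilon/H)\ip{g-g_\epsilon}{Q}\bigr|\lesssim\epsilon^2\ip{g}{M}.
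\]
Since $\E\ip{g}{M}=\E[r(A)|Y|]<\infty$, and $P_\epsilon\le 2P$ for small $\epsilon$, integration gives
\[
\Psi[P_\epsilon]=\E_\epsilon D+O(\epsilon^2)=\Psi[P]+\epsilon\,\E[Ds]+O(\epsilon^2).
\]
This is \eqref{eq:def}.

\paragraph{The two formulas.}
Almost surely $\omega(A)=\pi^\star(A)/\pi(A)$, and \eqref{eq:score} says that $G=\{1-\omega(A)\}g+k(A,\cdot)/H$.

For the source policy, $r=\omega$ and $\ip{k(A,\cdot)}{Q}/H=\omega(A)Q(A)$. Hence $D=\omega(A)Y+\{1-\omega(A)\}\ip{\pi^\star}{Q}$, which is \eqref{eq:DS}.

For the target policy with treatment-specific costs, $k(A,a)=\nu(a)e^{-\delta c(a)}+\xi(a)\I(A=a)$. Thus $h=\zeta+\xi$ and $\xi/H=\varrho\,\omega$. Centering $k(A,a)$ at its conditional mean $H\nu^\star(a)$ gives
\[
k(A,a)/H=\nu^\star(a)+\varrho(a)\,\omega(a)\{\I(A=a)-\pi(a)\}.
\]
Since $\omega\pi=\pi^\star$, we get $G(a)=\{2-\omega(A)\}\nu^\star(a)+\varrho(a)\{\omega(a)\I(A=a)-\pi^\star(a)\}$, and \eqref{eq:score} becomes \eqref{eq:DT}. \qed

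\paragraph{Sufficient moment conditions.}
We check the two cases mentioned after Remark~\ref{rem:eif}. The vector $G$ is always bounded. If $Q$ is bounded and $\E D^2<\infty$, then $r(A)\{Y-Q(A)\}=D-\ip{G}{Q}$ is integrable. Since $\E\,r(A)=1$, so is $r(A)Y$.

If instead $r$ is bounded and $\E Y^2<\infty$, only $\ip{G}{Q}\in L^2(P)$ needs checking. Jensen's inequality gives $\ip{g}{Q}^2\le\ip{g}{Q^2}$ and $\ip{k(A,\cdot)}{Q}^2\le h(A)\ip{k(A,\cdot)}{Q^2}$. By \eqref{eq:moment}, both have expectation $\lesssim\E\ip{g}{Q^2}=\E[r(A)Q(A)^2]<\infty$.

\subsection{A3 -- Remark 3: Asymptotic linearity}

Fix a fold and put $\Delta=|\widehat\pi-\pi|\le 2$. As functions of $\pi$ on the simplex, $H$, $g$ and $G$ are bounded and Lipschitz, since $k$ is bounded and $H$ is bounded below. By condition 4, the vector
\[
\pi(\widehat r-r)=\widehat g-g+\widehat r\,(\pi-\widehat\pi)
\]
is also $O(\Delta)$. So $R(\widehat\pi,\cdot)$ is affine with slope $O(\Delta)$. Remark~\ref{rem:error}, the Cauchy--Schwarz inequality and condition 3 give
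\begin{equation}\label{eq:drift}
\E[\widehat D-\bar D]=\E R(\widehat\pi,\widehat Q)=\E R(\widehat\pi,\bar Q)+o_P(n^{-1/2}).
\end{equation}

Next, put $U=\Delta+|\widehat r(A)-r(A)|$ and $F=|Y|+|\bar Q|\in L^2(P)$. From \eqref{eq:score},
\[
|\widehat D-\bar D|\lesssim|\widehat Q-\bar Q|+UF.
\]
The variable $U$ is bounded and $\E U\lesssim\E\Delta=o_P(1)$. For every $t>0$, we have $\E[U^2F^2]\lesssim t^2\,\E U+\E[F^2\I(F>t)]$. Letting $n\to\infty$ and then $t\to\infty$ shows that $\|\widehat D-\bar D\|=o_P(1)$. By Chebyshev's inequality given the training data, the fold average of $\widehat D-\bar D$ differs from its mean \eqref{eq:drift} by $o_P(n^{-1/2})$. Averaging over folds proves \eqref{eq:expansion}.

Finally, $R(\pi,\bar Q)=0$. If $Q$ is bounded, then $|R(\widehat\pi,Q)|\lesssim\Delta^2$, whose mean is $o_P(n^{-1/2})$. When $\bar Q=Q$, the function $\bar D$ is the uncentered EIF by Remark~\ref{rem:eif}. \qed

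\subsection{A4 -- Counterexamples to the uncorrected expansion}

Let $W\sim\mathrm{Unif}(0,1)$, $A\sim\mathrm{Bernoulli}(1/2)$ and $N\sim N(0,1)$ be independent, and let $Y=Q(A)+N$. Take $\nu(1)=1$, $c(a',a)=\I(a'\neq a)$ and $\delta=\log 2$. Writing $p=\widehat\pi(1)$, we have $\widehat H=(1+p)/2$ and
\[
\text{source: }\ \widehat r(1)=\frac{2}{1+p},\quad \widehat g(1)=\frac{2p}{1+p};\qquad\quad
\text{target: }\ \widehat r(1)=\frac1p,\quad \widehat g(1)=1.
\]
In each example $n>8$, the fitted functions are deterministic, $\widehat Q=\bar Q$, and $\|\widehat\pi-\pi\|=O(n^{-1/3})$. Conditions 1--3 of Remark~\ref{rem:linear} hold, and so do all the hypotheses listed in (A5b) of \citet{deaguas}.

\paragraph{Misspecified regression.}
Let $Q=0$, $\bar Q(a)=a$ and $p=1/2+n^{-1/3}$. Condition 4 holds, and \eqref{eq:error} gives
\[
B_n=-\tfrac12\{\widehat r(1)-r(1)\}+O(n^{-2/3}).
\]
Thus $B_n\sim\frac49n^{-1/3}$ for the source policy and $B_n\sim2n^{-1/3}$ for the target policy. By \eqref{eq:expansion}, neither estimator is root-$n$ consistent.

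\paragraph{Unbounded regression.}
Let $Q(a)=\bar Q(a)=aW^{-1/3}$. Let $p=1/4$ on $\{W\le n^{-2/3}\}$ and $p=1/2$ elsewhere. For the source policy,
\[
B_n=\Bigl(1-\frac65\Bigr)\Bigl(\frac25-\frac23\Bigr)\int_0^{n^{-2/3}}w^{-1/3}\,dw=\frac{2}{25}\,n^{-4/9},
\]
so $\sqrt n\,B_n\to\infty$.

\paragraph{Unbounded fitted weights.}
Let $Q=\bar Q=0$, so that $B_n=0$. Let $p=1/n$ on $\{W\le n^{-2/3}\}$ and $p=1/2$ elsewhere. For the target policy,
\[
\widehat\mu-\frac1n\sum_i\bar D(O_i)=\Bigl(1-\frac2n\Bigr)\sum_i\I(A_i=1,\,W_i\le n^{-2/3})\,Y_i.
\]
Given the exposures and covariates, the sum on the right is a centered normal variable. Its variance is a $\mathrm{Binomial}(n,n^{-2/3}/2)$ count, which diverges in probability. The estimator is not even consistent.

\subsection{A5 -- Regression on a reduced adjustment set}

Suppose the functional is defined at every law by $\Psi_Z[P]=\E\ip{g}{Q_Z}$, where $Q_Z(a)=\E[Y\given Z,A=a]$. Assume that $r$ is bounded and $\E Y^2<\infty$, and put $r_Z(A)=\E[r(A)\given Z,A]$. The uncentered EIF of $\Psi_Z$ is then
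\[
D_Z=r_Z(A)\{Y-Q_Z(A)\}+\ip{G}{Q_Z}.
\]
Indeed, $D_Z\in L^2(P)$ as in A2. We have $\E\ip{g}{f}=\E[r_Z(A)f(A)]$ whenever $f$ depends on $W$ only through $Z$, and likewise under $P_\epsilon$. The calculation in A1, with unconditional expectations, therefore gives
\[
\E_\epsilon D_Z-\Psi_Z[P_\epsilon]
=\E_\epsilon\bigl[(r_Z-r_{Z,\epsilon})(A)\,(Q_{Z,\epsilon}-Q_Z)(A)\bigr]
+\E_\epsilon\bigl[(1-H_\epsilon/H)\ip{g-g_\epsilon}{Q_Z}\bigr].
\]
The bounds in A2, used also with $V=(Z,A)$, show that both terms are $\lesssim\epsilon^2\,\E[r_Z(A)|Y|]$ in absolute value. This proves \eqref{eq:def} for $\Psi_Z$.

At a law with $Q=Q_Z$ we have $D-D_Z=\{r(A)-r_Z(A)\}\{Y-Q(A)\}$, which is nonzero in general. Formulas \eqref{eq:DS} and \eqref{eq:DT} must therefore be understood as statements about the functional \eqref{eq:psi}.

\end{document}
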